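\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\tr{\mathrm{tr}}
\def\CQ{\mathrm{CQ}}
\def\SR{\mathrm{SR}}
\def\SG{\mathrm{SS}}
\def\ARE{\mathrm{ARE}}
\def\eps{\varepsilon}

\title{Sharp Power Ordering of the High Dimensional $t$, Signed Rank, and Sign Tests for Elliptical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the one sample high dimensional $t$, signed rank, and sign tests, calibrated by sign changes, for elliptical data of dimension $p\ge5$. Consider the radial laws whose normalized square and reciprocal are uniformly integrable. We show that the asymptotic powers are nondecreasing in the order listed, for all these laws and uniformly over all alternatives, if and only if the effective rank of the scatter matrix diverges. For spherical data we find the best constants in each dimension $p\ge5$. The efficiency of the signed rank test is at least $[(p-1)(2p-3)/\{2p(p-2)\}]^2$ relative to the $t$ test, and at most $\{(2p-3)/(2p-4)\}^2$ relative to the sign test.
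\end{abstract}

\section{Introduction}

Three tests for a location vector remain available when the dimension $p$ exceeds the sample size $n$. The high dimensional $t$ test (CQ) of Chen and Qin (2010) uses inner products of the observations. The sign test (SS) of Wang, Peng, and Li (2015) uses their directions. The signed rank test (SR), which goes back to M\"ott\"onen and Oja (1995) for fixed $p$, uses the directions of their pairwise sums. To choose among them, one would like to know how their powers compare when the tails of the data are unknown.

Chakraborty and Chaudhuri (2017) proved that SS and SR both improve on CQ for randomly scaled $\rho$-mixing coordinates, letting first $p$ and then $n$ diverge. Feng (2018) stated the full ordering $\CQ\le\SR\le\SG$ for elliptical data, under local alternatives, $p\to\infty$, and two trace conditions on the scatter matrix $\Sigma$. Other work has relaxed such conditions for the purpose of calibration; see Wang and Xu (2019, 2022) for CQ, and Zhao and Feng (2026) for SS. For fixed $p$, M\"ott\"onen, Oja, and Tienari (1997) derived the efficiencies of SS and SR and evaluated them at $t$ distributions. Worst case bounds in the manner of Hodges and Lehmann (1956) are available for other multivariate rank tests (Hallin and Paindaveine, 2002; Deb, Bhattacharya, and Sen, 2021).

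This paper determines when the ordering holds, and by how much it can fail for spherical data. We assume $p\ge5$ and uniform integrability of the normalized square and reciprocal of the radius. There are two main results. Theorem \ref{th3} gives, in each dimension, the sharp lower bound for the asymptotic relative efficiency (ARE) of SR to CQ and the sharp upper bound for that of SR to SS. Up to closure, these bounds describe all possible pairs of efficiencies. Theorem \ref{th4} shows that the ordering holds for all such radial laws and all alternatives exactly when $\tr(\Sigma)/\lambda_{\max}(\Sigma)\to\infty$. No relation between $n$ and $p$ is needed, and the null limits need not be normal.

The power approximations behind these results also correct the variance in Theorems 1 and 2 of Feng (2018). The correction raises the efficiency of SR, so the inequality $\SR\le\SG$ requires a new argument even in the setting of that paper.

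\section{High dimensional signed rank test}

We observe i.i.d. vectors
\[
X_i=\theta+\Sigma^{1/2}\eps_i,\qquad \eps_i=R_iu_i,\qquad i=1,\dots,n,
\]
and test $H_0:\theta=0$ against $H_1:\theta\ne0$. Here $u_i$ is uniform on the unit sphere of $\mathbb R^p$, the radius $R_i>0$ is independent of $u_i$, and $\Sigma$ is positive definite and normalized by $\tr(\Sigma)=p$. Throughout, $p\ge5$. The dimension, $\Sigma$, $\theta$, and the law of $R$ may depend on $n$, and limits are taken as $n\to\infty$.

Let $U(x)=x/\|x\|$, with $U(0)=0$. Write $\sum^*$ for a sum over distinct indices and $P_n^m=n!/(n-m)!$. The statistics are
\begin{gather*}
T_{\SR}=\frac1{P_n^4}\sum\nolimits^*U(X_i+X_j)^TU(X_k+X_l),\\
T_{\CQ}=\frac1{P_n^2}\sum\nolimits^*X_i^TX_j,\qquad
T_{\SG}=\frac1{P_n^2}\sum\nolimits^*U(X_i)^TU(X_j).
\end{gather*}
Fix $\alpha\in(0,1)$. The test based on a statistic $T$ rejects when
\begin{equation}\label{test}
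2^{-n}\#\big\{s\in\{-1,1\}^n:\ T(s_1X_1,\dots,s_nX_n)\ge T(X_1,\dots,X_n)\big\}\le\alpha .
\end{equation}
By symmetry its level is at most $\alpha$ for every $n\ge4$. We denote the three power functions by $\beta_{\CQ}$, $\beta_{\SR}$, and $\beta_{\SG}$.

Let $r(\Sigma)=\tr(\Sigma)/\lambda_{\max}(\Sigma)$ be the effective rank. We use the following conditions.
\begin{enumerate}
\item[(A1)] Either $r(\Sigma)\to\infty$, or $\Sigma=I_p$ for all $n$.
\item[(A2)] $ER^{-1}<\infty$, and the variables $R^{-1}/ER^{-1}$ are uniformly integrable over $n$.
\item[(A3)] $ER^2<\infty$, and the variables $R^2/ER^2$ are uniformly integrable over $n$.
\end{enumerate}
Feng (2018) assumes $\tr(\Sigma^4)=o\{\tr^2(\Sigma^2)\}$ and $\tr(\Sigma^2)-p=o(p^2/n)$. The first of these alone implies (A1). Condition (A1) also allows a largest eigenvalue of any order $o(p)$, and it allows fixed $p$ for spherical data. Conditions (A2) and (A3) hold for the normal law, for fixed finite scale mixtures of normals, and for the $t$ law with fixed degrees of freedom $\nu>2$.

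Let $G\sim N(0,\Sigma/p)$, and put
\[
c_0=E\|\eps_1+\eps_2\|^{-1},\qquad c_1=ER^{-1},\qquad
\tau=E\big\|E\{U(\eps_1+\eps_2)\mid\eps_1\}\big\|^2 .
\]

\begin{thm}\label{th1}
Under (A1) and $H_0$, for arbitrary radial laws,
\[
\sup_x\Big|P\Big(\frac{nT_{\SR}}{4\tau}\le x\Big)-P(\|G\|^2-1\le x)\Big|\to0 .
\]
\end{thm}

If $\tr(\Sigma^4)=o\{\tr^2(\Sigma^2)\}$, it follows that $T_{\SR}/(2\tau\sigma_n)\to N(0,1)$ in law, where $\sigma_n^2=8\tr(\Sigma^2)/(n^2p^2)$. Feng (2018) omits the factor $2\tau$, on the basis of a lemma asserting that $\tau\to1/2$. One always has $\tau\le1/2$, but the limit can be smaller. For the equal mixture of $N(0,I_p)$ and $N(0,9I_p)$, formula (\ref{tau}) below gives, as $p\to\infty$,
\[
\tau\to\frac18\Big(\frac1{\sqrt2}+\frac1{\sqrt{10}}\Big)^2+\frac18\Big(\frac1{\sqrt2}+\frac3{\sqrt{10}}\Big)^2
=\frac14+\frac1{2\sqrt5}<\frac12 .
\]

For the alternatives, let $\gamma_p=(p-1)/p$ and define the efficacies
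\[
e_{\CQ}=\frac1{ER^2},\qquad e_{\SR}=\frac{\gamma_p^2c_0^2}{\tau},\qquad e_{\SG}=\gamma_p^2c_1^2 .
\]
Let $\Psi(\mu)=P(\|G+\mu\|^2>x_\alpha)$, where $x_\alpha$ is the upper $\alpha$ quantile of $\|G\|^2$.

\begin{thm}\label{th2}
The approximation
\[
\sup_{\theta\in\mathbb R^p}\big|\beta_T(\theta)-\Psi(\sqrt{ne_T}\,\theta)\big|\to0
\]
holds for $T=\SR$ and $T=\SG$ under (A1) and (A2), and for $T=\CQ$ under (A3).
\end{thm}

In particular, under (A2) and $\tr(\Sigma^4)=o\{\tr^2(\Sigma^2)\}$,
\[
\beta_{\SR}(\theta)=\Phi\Big(-z_\alpha+\frac{c_0^2\,np\,\|\theta\|^2}{\tau\sqrt{2\tr(\Sigma^2)}}\Big)+o(1)
\]
uniformly in $\theta$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. This is the power formula of Feng (2018) with $1/\tau$ in place of $2$.

\section{Power comparison}

By Theorem \ref{th2}, the ARE of two of the tests is the ratio of their efficacies. For fixed $p$ and spherical data, these ratios are the usual Pitman efficiencies. Put
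\[
\kappa_p=\frac{2p-3}{2p-4}.
\]

\begin{thm}\label{th3}
Let $p\ge5$. For every radial law with $ER^2<\infty$ and $ER^{-1}<\infty$,
\[
\ARE(\SR,\CQ)=\frac{e_{\SR}}{e_{\CQ}}\ge\gamma_p^2\kappa_p^2,\qquad
\ARE(\SR,\SG)=\frac{e_{\SR}}{e_{\SG}}\le\kappa_p^2 .
\]
Equality holds in either bound if and only if $R$ is constant. As the radial law varies, the set of pairs $(\ARE(\SR,\CQ),\ARE(\SR,\SG))$ has closure
\[
[\gamma_p^2\kappa_p^2,\infty)\times[0,\kappa_p^2].
\]
The closure is the same if $R$ is required to have a density.
\end{thm}

The uniform law on a sphere is thus the worst case for SR against CQ, and also the best case for SR against SS. The bounds equal $1-1/p+O(p^{-2})$ and $1+1/p+O(p^{-2})$. Table \ref{t1} lists some values.

\begin{table}[ht]
\centering
\caption{Sharp efficiency bounds for the signed rank test.}\label{t1}
\medskip
\begin{tabular}{lcccccc}\hline\hline
$p$ & 5 & 6 & 10 & 20 & 100 & $\infty$\\ \hline
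minimum of ARE(SR,CQ) & 0.871 & 0.879 & 0.914 & 0.953 & 0.990 & 1\\
maximum of ARE(SR,SS) & 1.361 & 1.266 & 1.129 & 1.056 & 1.010 & 1\\ \hline\hline
\end{tabular}
\end{table}

We now pass from efficiencies to power functions.

\begin{thm}\label{th4}
(i) Under (A1)--(A3), uniformly in $\theta\in\mathbb R^p$,
\[
\beta_{\CQ}(\gamma_p\kappa_p\theta)-o(1)\le\beta_{\SR}(\theta)\le\beta_{\SG}(\kappa_p\theta)+o(1).
\]
Both relations are asymptotic equalities when $R$ is constant.

(ii) Take any sequence of dimensions $p\ge5$ and scatter matrices $\Sigma$. The ordering
\begin{equation}\label{order}
\beta_{\CQ}(\theta)-o(1)\le\beta_{\SR}(\theta)\le\beta_{\SG}(\theta)+o(1)\quad\text{uniformly in }\theta\in\mathbb R^p
\end{equation}
holds for every sequence of radial laws satisfying (A2) and (A3) if and only if $r(\Sigma)\to\infty$. If $r(\Sigma)\not\to\infty$, it fails for normal data.
\end{thm}

For example, (\ref{order}) holds when the largest eigenvalue of $\Sigma$ has order $p^\delta$ with $1/2\le\delta<1$, although the condition $\tr(\Sigma^4)=o\{\tr^2(\Sigma^2)\}$ may then fail. For equicorrelated normal data with a fixed positive correlation, (\ref{order}) fails however fast $p$ grows.

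\section{Discussion}

The ordering of the three tests is governed by the effective rank, and a large dimension alone does not guarantee it. The comparison concerns only these tests; weighted signs can improve on SS (Feng, Liu, and Ma, 2021). We have not treated $p\le4$, and we have not found the largest possible violation of (\ref{order}) for a nonspherical $\Sigma$ of bounded effective rank.

\section{Appendix: Theorem Proofs}

The letters $C$ and $c$ denote positive constants that do not depend on $n$, and $e_1$ is the first coordinate vector. Put $Y_i=\Sigma^{1/2}u_i$ and $Z_i=X_i-\theta=R_iY_i$.

\begin{lemma}\label{sph}
Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $0<s\le d-2$. Then $x\mapsto E\|xe_1+u\|^{-s}$ is continuous and nonincreasing on $[0,\infty)$, and equals $1$ at $0$. It is strictly decreasing if $s<d-2$.
\end{lemma}

This is the classical monotonicity of spherical means: $\|y\|^{-s}$ is superharmonic, with strictly negative Laplacian if $s<d-2$. Continuity holds because $s<d-1$.

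Define
\[
h(a,b)=E\|au_1+bu_2\|^{-1},\qquad k(a,b)=E\{u_1^TU(au_1+bu_2)\},\qquad q(a)=Ek(a,R).
\]
Lemma \ref{sph} gives $h(a,b)\le1/\max(a,b)$. The function $k$ is homogeneous of degree zero, and $k(a,b)=\partial_aE\|au_1+bu_2\|$. By convexity it is nondecreasing in $a$. Since $k(0,b)=0$, we have $0\le k\le1$. Also,
\begin{equation}\label{euler}
a\,k(a,b)+b\,k(b,a)=E\|au_1+bu_2\|\ge\max(a,b),
\end{equation}
so $k(a,b)+k(b,a)\ge1$. Rotation invariance gives $E\{U(\eps_1+\eps_2)\mid\eps_1\}=q(R_1)u_1$. Hence
\begin{equation}\label{tau}
c_0=Eh(R_1,R_2),\qquad \tau=Eq(R)^2\ge\{Eq(R)\}^2\ge1/4 .
\end{equation}
As $p\to\infty$, $k(a,b)\to a/(a^2+b^2)^{1/2}$, which gives the example after Theorem \ref{th1}.

For i.i.d. variables $\zeta_i$ and symmetric $\mathbb R^p$-valued kernels $K$ and $L$, put
\[
\langle K,L\rangle=\frac1{P_n^4}\sum\nolimits^*K(\zeta_i,\zeta_j)^TL(\zeta_k,\zeta_l),\qquad N(K)=\|E(KK^T)\|_F,
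\]
where $\|\cdot\|_F$ is the Frobenius norm. We have $N(K+L)\le2N(K)+2N(L)$ and $N(K-EK)\le N(K)\le E\|K\|^2$.

\begin{lemma}\label{var}
If $EK=EL=0$ and $v$ is a constant vector, then
\[
E\langle K,L\rangle^2\le Cn^{-2}N(K)N(L),\qquad E\langle K,v\rangle^2\le Cn^{-1}N(K)\|v\|^2 .
\]
If also $E(K\mid\zeta_1)=0$, both bounds may be multiplied by $n^{-1}$.
\end{lemma}

\noindent\emph{Proof.} Each summand of $\langle K,L\rangle$ has second moment $\tr\{E(KK^T)E(LL^T)\}\le N(K)N(L)$. The summand indexed by $(i,j,k,l)$ is uncorrelated with another summand unless the indices of the latter meet both $\{i,j\}$ and $\{k,l\}$. This leaves $O(n^6)$ pairs. For $\langle K,v\rangle$ only $\{i,j\}$ must be met, which leaves $O(n^7)$ pairs. If $E(K\mid\zeta_1)=0$, both $i$ and $j$ must recur, and each count loses a factor $n$. \hfill$\square$

\medskip
In the next two lemmas, $\Omega$ is any sequence of positive definite matrices, $f=\|\Omega\|_F$, and $G\sim N(0,\Omega)$. We write $\Psi_\Omega$ for the corresponding function $\Psi$.

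\begin{lemma}\label{gauss}
(i) Suppose $\|\mu\|^2=O(f)$. The variables $(\|G+\mu\|^2-\tr\,\Omega)/f$ are tight, and each subsequential limit is atomless and has an interval as its support. If $\|\mu'-\mu\|^2=o(f)$, then $\Psi_\Omega(\mu')-\Psi_\Omega(\mu)\to0$.

(ii) If $\|\mu\|^2/f\to\infty$, then $\Psi_\Omega(\mu)\to1$.

(iii) The function $t\mapsto\Psi_\Omega(t\mu)$ is nondecreasing on $[0,\infty)$. If $t_n\to1$, then $\sup_\mu|\Psi_\Omega(t_n\mu)-\Psi_\Omega(\mu)|\to0$.
\end{lemma}

\noindent\emph{Proof.} The variable in (i) has mean $\|\mu\|^2/f$ and variance at most $2+4\|\mu\|^2/f$. This gives tightness, $x_\alpha-\tr\,\Omega=O(f)$, and (ii).

Take $\Omega$ diagonal. If $\lambda_{\max}(\Omega)/f\to0$, then $\mu^TG=o_p(f)$, and Lyapunov's theorem shows that every limit is normal with variance $2$. Otherwise, along a further subsequence, the leading coordinate contributes a positive multiple of a noncentral $\chi_1^2$ variable, independent of the rest. In both cases the limit is atomless and its support is an interval. The last claim in (i) follows from $\|G+\mu'\|^2-\|G+\mu\|^2=o_p(f)$.

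Each $(G_j+t\mu_j)^2$ is stochastically nondecreasing in $t\ge0$, which gives the monotonicity in (iii). The uniform convergence follows by applying (i) and (ii) along subsequences. \hfill$\square$

\medskip
The next lemma uses Lindeberg replacement, as in Wang and Xu (2022) and Zhao and Feng (2026). It also uses Hoeffding's criterion (Lehmann and Romano, 2005, Theorem 15.2.3), which we recall. Suppose that a statistic, evaluated after two independent uniform sign changes, converges jointly in law to two independent copies of a variable. If the distribution function of that variable is continuous and strictly increasing at its $1-\alpha$ quantile, then the randomization quantile converges to that quantile in probability.

\begin{lemma}\label{local}
Let $K$ be a symmetric kernel with $K(-x,-y)=-K(x,y)$, and let $T=\langle K,K\rangle$ be computed from $X_1,\dots,X_n$. Let $\xi_i=\xi(Z_i)$ have covariance $\Omega$, where $\xi$ is odd. Assume the following.
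\begin{enumerate}
\item[(a)] $K(Z_1,Z_2)=(\xi_1+\xi_2)/2+D_1+D_2$, where $D_1$ and $D_2$ are centered symmetric kernels with $E(D_1\mid Z_1)=0$, $N(D_1)=O(f)$, and $N(D_2)=o(f)$.
\item[(b)] $E(\xi_1^T\xi_2)^4\le C\sqrt n\,f^4$, and $E(v^T\xi_1)^4\le C\sqrt n\,f^2\|v\|^4$ for all $v$.
\item[(c)] The vector $\mu=\sqrt n\,EK(X_1,X_2)$ satisfies $\|\mu\|^2=O(f)$, and
\[
\delta_n:=\max_{s_1,s_2=\pm1}E\|K(s_1X_1,s_2X_2)-K(s_1Z_1,s_2Z_2)\|^2=o(f).
\]
\end{enumerate}
Then the Kolmogorov distance between $nT$ and $\|G+\mu\|^2-\tr\,\Omega$ tends to zero, and the test (\ref{test}) has power $\Psi_\Omega(\mu)+o(1)$.
\end{lemma}

\noindent\emph{Proof.} Put $m=\mu/\sqrt n$ and
\[
Q(s,v)=\frac1{n-1}\sum_{i\ne j}(s_i\xi_i+v)^T(s_j\xi_j+v),\qquad v\in\{0,m\}.
\]
By (a) and (c), $K(X_1,X_2)=(\xi_1+\xi_2)/2+m+D_1+D_3$, where $D_3$ is centered and $N(D_3)=o(f)$. Expand $\langle K,K\rangle$. By Lemma \ref{var}, every term containing $D_1$ or $D_3$ is $o_p(f/n)$. The same argument applies after an independent uniform sign change $s$, with $\zeta_i=(Z_i,s_i)$. The kernel is then centered, because $K$ is odd. Thus
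\begin{equation}\label{reduce}
nT=Q(\mathbf 1,m)+o_p(f),\qquad nT(s_1X_1,\dots,s_nX_n)=Q(s,0)+o_p(f).
\end{equation}

Fix the signs, and replace the $\xi_i$ one at a time by independent $G_i\sim N(0,\Omega)$. The form $Q$ is affine in $\xi_i$, with linear part
\[
\frac{2s_i}{n-1}\,\xi_i^T\sum_{j\ne i}(s_j\xi_j+v).
\]
The bounds in (b) persist when vectors are replaced by Gaussian ones. Indeed, $E(\xi_1^TG_2)^4=3E(\xi_1^T\Omega\xi_1)^2\le3E(\xi_1^T\xi_2)^4$, $E(G_1^TG_2)^4\le9f^4$, and $E(v^TG_1)^4\le3f^2\|v\|^4$. Condition on the $i$th vector and expand the fourth power. At every stage, the linear part then has fourth moment at most $Cn^{-3/2}f^4$.

Apply Taylor's formula to a test function with bounded derivatives up to order three. The terms of order at most two cancel, since the means and covariances match. The total error is $O(n\cdot n^{-9/8})=o(1)$. This holds for $Q(\mathbf 1,m)/f$, and for the pair $(Q(s,0),Q(s',0))/f$ uniformly in $s$ and $s'$.

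With Gaussian inputs, put $G(s)=n^{-1/2}\sum_is_iG_i$. Since $n^{-1}\sum_i\|s_iG_i+v\|^2=\tr\,\Omega+o_p(f)$,
\[
Q(s,v)=\|G(s)+\sqrt n\,v\|^2-\tr\,\Omega+o_p(f).
\]
With (\ref{reduce}) and Lemma \ref{gauss}(i), this proves the first claim.

Now take independent uniform $s$ and $s'$, and let $\rho=s^Ts'/n=o_p(1)$. Given the signs, $G(s')=\rho G(s)+(1-\rho^2)^{1/2}G'$, where $G'$ is an independent copy of $G(s)$. Therefore
\[
\|G(s')\|^2-\|G'\|^2=\rho^2(\|G(s)\|^2-\|G'\|^2)+2\rho(1-\rho^2)^{1/2}G(s)^TG'=o_p(f).
\]
By Lemma \ref{gauss}(i), Hoeffding's criterion applies along every subsequence on which the Gaussian forms converge. So the randomization quantile of $nT$ is $x_\alpha-\tr\,\Omega+o_p(f)$. The test rejects exactly when $nT$ exceeds this quantile, and the limit laws are atomless. This proves the second claim. \hfill$\square$

\subsection{Proof of Theorem \ref{th1}}

Take $\Omega=\Sigma/p$, which is the covariance of $Y$. Then $\tr\,\Omega=1$ and $f^2\le1/r(\Sigma)$. The fourth moments of the uniform law give
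\[
E(v^TY)^4\le3(v^T\Omega v)^2,\qquad E(Y_1^TY_2)^4\le9f^4,\qquad \mathrm{var}(\|Y\|^2)\le2f^2 .
\]
In particular, condition (b) of Lemma \ref{local} holds for $\xi=a(R)Y$ whenever $Ea(R)^2=1$ and $Ea(R)^4=O(n^{1/4})$.

We first show that (A1) implies
\begin{equation}\label{norm}
E\|Y\|^{-8}=O(1),\qquad E(\|Y\|^{-1}-1)^4\to0 .
\end{equation}
If $\Sigma=I_p$, then $\|Y\|=1$. Otherwise, let $g\sim N(0,I_p)$, and let $w_j$ be the eigenvalues of $\Omega$. The variable $\sum_jw_jg_j^2$ has the law of $(\|g\|^2/p)\|Y\|^2$ with independent factors. When $r(\Sigma)\ge16$, Jensen's inequality and the weighted arithmetic--geometric mean inequality give
\[
E\|Y\|^{-8}\le E\Big(\sum_jw_jg_j^2\Big)^{-4}\le\prod_jE|g_j|^{-8w_j}\le(E|g_1|^{-1/2})^{16}.
\]
Since $\|Y\|\to1$ in probability, (\ref{norm}) follows.

Put $\eta(u)=U(\Sigma^{1/2}u)-\Sigma^{1/2}u$, which is odd. By Cauchy--Schwarz,
\[
E\{v^T\eta(u)\}^2\le\sqrt3\,v^T\Omega v\,\{E(\|Y\|^{-1}-1)^4\}^{1/2}.
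\]
Hence $\|E\eta(u)\eta(u)^T\|_F=o(f)$.

Let $K(x,y)=U(x+y)/(2\sqrt\tau)$, so that $\langle K,K\rangle=T_{\SR}/(4\tau)$. The direction $u_{12}=U(\eps_1+\eps_2)$ is uniform. Condition (a) holds with
\[
\xi_i=\frac{q(R_i)Y_i}{\sqrt\tau},\qquad
D_1=\frac{\Sigma^{1/2}\{u_{12}-q(R_1)u_1-q(R_2)u_2\}}{2\sqrt\tau},\qquad
D_2=\frac{\eta(u_{12})}{2\sqrt\tau},
\]
because $E(D_1D_1^T)=(1-2\tau)\Omega/(4\tau)$ and $\tau\ge1/4$. This identity also shows that $\tau\le1/2$. Condition (b) holds because $q/\sqrt\tau\le2$. Under $H_0$, condition (c) holds with $\mu=0$ and $\delta_n=0$. Lemma \ref{local} gives the result. \hfill$\square$

\subsection{Proof of Theorem \ref{th2}}

Keep $\Omega=\Sigma/p$, and take an arbitrary sequence $\theta=\theta_n$. Multiplying the data by a positive scalar changes neither the tests nor $\sqrt{e_T}\,\theta$. For each test we choose the scale so that $c\le e_T\le C$. We then check conditions (a) and (b) of Lemma \ref{local}, together with
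\begin{equation}\label{goal}
\delta_n=o(n\|\theta\|^2),\qquad\text{and}\qquad EK(X_1,X_2)=\sqrt{e_T}\,\theta+o(\|\theta\|)\ \text{ if }\|\theta\|\to0 .
\end{equation}

\emph{The CQ test.} Normalize $ER^2=1$ and take $K(x,y)=(x+y)/2$. Then (\ref{goal}) is immediate. Let $a(R)$ be $R\,1\{R\le n^{1/8}\}$, rescaled to have second moment one. By (A3), $E\{R-a(R)\}^2\to0$ and $Ea(R)^4=O(n^{1/4})$. So (a) and (b) hold with $\xi=a(R)Y$ and $D_1=0$.

\emph{The SS and SR tests.} For SR, use the kernel and decomposition of the previous proof. For SS, take $K(x,y)=\{U(x)+U(y)\}/2$, $\xi=Y$, $D_1=0$, and $D_2=\{\eta(u_1)+\eta(u_2)\}/2$. In both cases (a) and (b) hold for every radial law.

Normalize $ER^{-1}=1$. Put $S=R$ for SS, and $S=\|\eps_1+\eps_2\|$ for SR. Projection on $u_1+u_2$ gives
\[
\tfrac12(R_1+R_2)\|u_1+u_2\|\le\|\eps_1+\eps_2\|\le R_1+R_2,
\]
and $E\|u_1+u_2\|^{-2}\le1$ by Lemma \ref{sph}. Hence $S^{-1}$ is uniformly integrable by (A2), and $ES^{-2}\le4ER^{-2}$. Condition (A2) also gives $P(R\le2)\ge c$. Thus $c\le ES^{-1}\le C$, and $c\le e_T\le C$.

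Replace each $R_i$ by $\max(R_i,1/n)$. The sample changes with probability at most $E[R^{-1}1\{R^{-1}>n\}]\to0$. The properties just listed persist, and $ES^{-1}$ and $\tau$ change by $o(1)$. By Lemma \ref{gauss}(iii), it suffices to treat the new law. For this law and every $L>0$,
\[
ER^{-2}\le L+nE[R^{-1}1\{R^{-1}>L\}],
\]
so $ES^{-2}=o(n)$.

The vector $Z_1$ for SS, and the vector $Z_1+Z_2$ for SR, has the law of $SY$ with $S$ and $Y$ independent. For $y\ne0$,
\begin{gather}
\|U(y+v)-U(y)\|\le2\|v\|/\|y\|,\label{lip}\\
\Big\|U(y+v)-U(y)-\frac{\{I_p-U(y)U(y)^T\}v}{\|y\|}\Big\|\le C\min\Big(\frac{\|v\|}{\|y\|},\frac{\|v\|^2}{\|y\|^2}\Big).\label{taylor}
\end{gather}
By (\ref{lip}) and (\ref{norm}), $\delta_n\le C\|\theta\|^2ES^{-2}=o(n\|\theta\|^2)$.

Since $(S\|Y\|)^{-1}$ is uniformly integrable, the right side of (\ref{taylor}) at $y=SY$ has mean $o(\|v\|)$ when $\|v\|\to0$. The matrix $E(\|Y\|^{-1}I_p-\|Y\|^{-3}YY^T)$ equals $\gamma_pI_p$ if $\Sigma=I_p$. If $r(\Sigma)\to\infty$, it equals $\gamma_pI_p+o(1)$ in operator norm. Indeed, $\gamma_p\to1$ and $E\|Y\|^{-1}\to1$, while Cauchy--Schwarz and (\ref{norm}) give $E\{\|Y\|^{-3}(v^TY)^2\}\le C/r(\Sigma)$ for unit $v$. Therefore
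\[
EU(SY+v)=\gamma_pE(S^{-1})\,v+o(\|v\|)\qquad\text{if }\|v\|\to0 .
\]
Taking $v=\theta$ for SS and $v=2\theta$ for SR proves (\ref{goal}).

\emph{Conclusion.} By passing to subsequences, we need only consider two cases. If $n\|\theta\|^2=O(f)$, then $\|\theta\|\to0$, and (\ref{goal}) gives condition (c) with $\mu=\sqrt{ne_T}\,\theta+o(\sqrt f)$. Lemmas \ref{local} and \ref{gauss}(i) give the result.

Suppose that $n\|\theta\|^2/f\to\infty$. By Lemma \ref{gauss}(ii), we must show that the power tends to one. Let $m=EK(X_1,X_2)$. Let $N_*$ be the larger of the values of $N(K)$ for the original data and for the data after a uniform sign change. By (a) and (\ref{goal}),
\[
N_*\le Cf+2\delta_n=o(n\|\theta\|^2).
\]
We claim that $N_*=o(n\|m\|^2)$. For CQ this holds because $m=\theta$. For SS and SR, put $v=\theta/\|\theta\|$. The map $x\mapsto v^TU(y+xv)$ is nondecreasing, by convexity of the norm. Applying (\ref{goal}) at the shift $\min(\|\theta\|,n^{-1/4})v$ therefore gives
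\[
n\|m\|^2\ge c\min(n\|\theta\|^2,\sqrt n).
\]
Since $\|K\|\le1$, we also have $N_*\le1$, and the claim follows.

By Lemma \ref{var}, $\langle K,K\rangle=\|m\|^2\{1+o_p(1)\}$, whereas its value after a uniform sign change is $o_p(\|m\|^2)$. So the left side of (\ref{test}) tends to zero in probability. \hfill$\square$

\subsection{Proof of Theorem \ref{th3}}

Let $t=u_1^Tu_2$, whose density is proportional to $(1-t^2)^{(p-3)/2}$ on $(-1,1)$.

\emph{Step 1: an inequality for two radii.} We show that
\begin{equation}\label{two}
\frac{k(a,b)}a+\frac{k(b,a)}b\ge\frac{2h(a,b)}{\kappa_p},\qquad\text{with equality if and only if }a=b .
\end{equation}
Put $D=(a^2+b^2+2abt)^{1/2}$ and $z=2ab/(a^2+b^2)\in(0,1]$. Then $k(a,b)=E\{(a+bt)/D\}$. Integration by parts gives
\[
E(t/D)=-\frac{ab}{p-1}E\{(1-t^2)/D^3\}.
\]
So the left side of (\ref{two}) equals $h(a,b)\{2-J(z)/(p-1)\}$, where
\[
J(z)=\frac{E\{(1-t^2)(1+zt)^{-3/2}\}}{E(1+zt)^{-1/2}} .
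\]
Since $t$ is symmetric, the numerator and denominator are power series in $z^2$ with positive coefficients. The expansions hold at $z=1$ by monotone convergence. We have $Et^{2j+2}/Et^{2j}=(2j+1)/(p+2j)$, so the ratio of the coefficients of $z^{2j}$ is
\[
\frac{(p-1)(4j+1)}{p+2j}.
\]
This is strictly increasing in $j$. The value $J(z)$ is a weighted mean of these ratios, with weights proportional to $z^{2j}$ times the coefficients of the denominator. Its derivative in $\log z$ is the covariance of the ratio and $2j$ under these weights, which is positive. Hence $J(z)<J(1)$ for $z<1$.

After weighting by $(1+t)^{-1/2}$, the variable $(1-t)/2$ has the beta law with parameters $(p-1)/2$ and $(p-2)/2$. Thus $J(1)=2(p-1)/(2p-3)$, which proves (\ref{two}). The equality case gives
\begin{equation}\label{ratio}
h(1,1)=\kappa_p\,k(1,1).
\end{equation}

\emph{Step 2: the upper bound.} Take expectations in (\ref{two}) at $(a,b)=(R_1,R_2)$. Since $q$ is nondecreasing, $q(R)$ and $1/R$ have nonpositive covariance. Hence
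\[
\frac{c_0}{\kappa_p}\le E\frac{q(R)}R\le c_1Eq(R)\le c_1\sqrt\tau .
\]
This says that $e_{\SR}\le\kappa_p^2e_{\SG}$. The first inequality is strict unless $R$ is constant, in which case all three are equalities.

\emph{Step 3: a constant radius maximizes $\tau$.} We show that
\begin{equation}\label{taumax}
\tau\le k(1,1)^2,\qquad\text{with equality if and only if $R$ is constant.}
\end{equation}
For $0\le x\le1$, put $A(x)=k(x,1)/k(1,1)$ and $B(x)=k(1,x)/k(1,1)$. Then $A(0)=0$ and $A(1)=B(1)=1$. Let $u'$ be uniform on the unit sphere of $\mathbb R^{p+2}$. We have
\[
\partial_xk(x,1)=E\frac{1-t^2}{(1+x^2+2xt)^{3/2}}=\gamma_pE\|xe_1+u'\|^{-3}.
\]
By Lemma \ref{sph}, $A$ is strictly increasing and strictly concave. So $A(x)>x$ on $(0,1)$, and $xA'(x)\le A(x)\le1$.

Differentiating the identity in (\ref{euler}) gives $B'(x)=-xA'(x)$. Hence $B\ge1$ and
\[
\{xB(x)\}'=B(x)-x^2A'(x)\ge0 .
\]
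Thus $xB(x)$ is nondecreasing and at most one.

Given three radii $a\ge b\ge d$, put $x=b/a$ and $y=d/b$. Then
\[
k(a,b)k(a,d)+k(b,a)k(b,d)+k(d,a)k(d,b)=k(1,1)^2F(x,y),
\]
where
\[
F(x,y)=B(x)B(xy)+A(x)B(y)+A(xy)A(y).
\]
Using $B'(x)=-xA'(x)$, we find
\[
\partial_xF=A'(x)\{B(y)-xB(xy)\}+yA'(xy)\{A(y)-xyB(x)\}.
\]
The first expression in braces is nonnegative because $xyB(xy)\le yB(y)$. The second is nonnegative because $xyB(x)\le y\le A(y)$. Hence
\[
F(x,y)\le F(1,y)=2B(y)+A(y)^2 .
\]
The right side has derivative $2A'(y)\{A(y)-y\}>0$ on $(0,1)$, and equals $3$ at $y=1$. So $F\le3$, strictly if $y<1$.

Finally, $\tau=E\{k(R_1,R_2)k(R_1,R_3)\}$. By exchangeability this equals $k(1,1)^2EF/3$, with $F$ evaluated at the ordered radii. If $R$ is not constant, the two smallest radii differ with positive probability. This proves (\ref{taumax}).

\emph{Step 4: the lower bound.} We also need
\begin{equation}\label{riesz}
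c_0^2\,ER^2\ge h(1,1)^2 .
\end{equation}
This is an instance of the known optimality of the sphere for Riesz energies with quadratic attraction (Frank and Matzke, 2023). For spherical laws there is a short direct proof.

For $p\ge5$, the function $x\mapsto E\|x+u\|^{-1}$ is $C^2$ on $\mathbb R^p$, with Laplacian $-(p-3)E\|x+u\|^{-3}$. The divergence theorem gives
\[
\frac{\partial_ah(a,1)}a=-(p-3)\int_0^1w^{p-1}E\|wae_1+u\|^{-3}\,dw .
\]
Since $3\le p-2$, Lemma \ref{sph} shows that this is nondecreasing in $a$. So $h(a,1)$ is convex as a function of $a^2$. By homogeneity and symmetry, $h(a,b)$ is convex in each of $a^2$ and $b^2$ separately. Two applications of Jensen's inequality give
\[
c_0\ge h\big(\sqrt{ER^2},\sqrt{ER^2}\big)=h(1,1)/\sqrt{ER^2},
\]
which is (\ref{riesz}). Combining (\ref{ratio}), (\ref{taumax}), and (\ref{riesz}),
\[
\frac{e_{\SR}}{e_{\CQ}}=\frac{\gamma_p^2c_0^2ER^2}{\tau}\ge\gamma_p^2\kappa_p^2,
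\]
with equality exactly when $R$ is constant.

\emph{Step 5: the joint range.} Fix $x,y>0$. Let $R$ take the values $1$, $\sqrt{x/\epsilon}$, and $\epsilon/y$ with probabilities $1-2\epsilon$, $\epsilon$, and $\epsilon$. As $\epsilon\to0$, we have $ER^2\to1+x$, $c_1\to1+y$, and $\tau\to k(1,1)^2$. Since $h(a,b)\le1/\max(a,b)$, the pairs other than $(1,1)$ contribute $O(\epsilon)$ to $c_0$, so $c_0\to h(1,1)$. The pair of efficiencies therefore tends to
\[
\big(\gamma_p^2\kappa_p^2(1+x),\ \kappa_p^2(1+y)^{-2}\big).
\]
These points are dense in the stated set. Since $h$ and $k$ are continuous on $(0,\infty)^2$, each atom can be spread over a short interval with arbitrarily small effect. \hfill$\square$

\subsection{Proof of Theorem \ref{th4}}

Theorem \ref{th3} gives $\gamma_p\kappa_p\sqrt{e_{\CQ}}\le\sqrt{e_{\SR}}\le\kappa_p\sqrt{e_{\SG}}$, with equalities for constant $R$. Part (i) follows from Theorem \ref{th2} and the monotonicity in Lemma \ref{gauss}(iii). If $r(\Sigma)\to\infty$, then $p\to\infty$, so $\gamma_p\to1$ and $\kappa_p\to1$. The uniform convergence in Lemma \ref{gauss}(iii) then gives (\ref{order}).

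For the converse, work along a subsequence on which $r(\Sigma)\le r_0<\infty$. Take normal data, which satisfy (A2) and (A3). After rotating and rescaling, $Z\sim N(0,\Lambda)$, where $\Lambda$ is diagonal, $\Lambda_{11}=1$, and $\tr\,\Lambda\le r_0$. Let $g=e_1^TZ$, and take $\theta=te_1/\sqrt n$ with $t>0$ fixed.

By Markov's inequality, the upper $\alpha$ quantile of $\|Z\|^2$ is at most $r_0/\alpha$. Theorem \ref{th2} for CQ does not require (A1), so
\begin{equation}\label{cq}
\beta_{\CQ}(\theta)\ge P(\|Z+te_1\|^2>r_0/\alpha)-o(1)\ge\Phi\big(t-\sqrt{r_0/\alpha}\big)-o(1).
\end{equation}

For SS, we apply Lemma \ref{local} with $\xi=U(Z)$ and $D_1=D_2=0$. The covariance $\Omega$ of $\xi$ is diagonal. Put $W=e_1^T\xi$ and $w=EW^2$. Since $|g|=|W|\,\|Z\|$, Cauchy--Schwarz gives $w\ge w_0:=2/(\pi r_0)$. Thus $w_0\le f\le1$, and (b) holds because $\|\xi\|=1$. By (\ref{lip}),
\[
\delta_n\le4E\min\{1,t^2/(ng^2)\}\to0 .
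\]
The normal likelihood ratio and coordinatewise symmetry give
\[
\mu=\sqrt n\,E\big\{\xi\exp\big(tg/\sqrt n-t^2/(2n)\big)\big\}=t\rho\sqrt w\,e_1+o(1),\qquad \rho=E(Wg)/\sqrt w .
\]
So (c) holds. Lemmas \ref{local} and \ref{gauss}(i) give $\beta_{\SG}(\theta)=\Psi_\Omega(t\rho\sqrt w\,e_1)+o(1)$. This value of $\Psi_\Omega$ is the power of a level $\alpha$ test of $N(0,\Omega)$ against $N(t\rho\sqrt w\,e_1,\Omega)$. By the Neyman--Pearson lemma,
\begin{equation}\label{ss}
\beta_{\SG}(\theta)\le\Phi(\rho t-z_\alpha)+o(1).
\end{equation}
Since $|W|\le1$,
\[
2(1-\rho)=E(g-W/\sqrt w)^2\ge E\big(|g|-w_0^{-1/2}\big)_+^2>0 .
\]
Hence $\rho\le\rho_0<1$, where $\rho_0$ depends only on $r_0$. Choose $t$ so large that $t-\sqrt{r_0/\alpha}>\rho_0t-z_\alpha$. By (\ref{cq}) and (\ref{ss}), $\liminf\{\beta_{\CQ}(\theta)-\beta_{\SG}(\theta)\}>0$ along the subsequence. So (\ref{order}) fails. \hfill$\square$

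\section*{References}
\small
\begin{description}
\item Chakraborty, A., Chaudhuri, P. 2017. Tests for high-dimensional data based on means, spatial signs and spatial ranks. Ann. Statist. 45, 771--799.

\item Chen, S.X., Qin, Y.L. 2010. A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist. 38, 808--835.

\item Deb, N., Bhattacharya, B.B., Sen, B. 2021. Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

\item Feng, L. 2018. Power comparison between high dimensional $t$-test, sign, and signed rank tests. arXiv preprint, December 2018.

\item Feng, L., Liu, B., Ma, Y. 2021. An inverse norm sign test of location parameter for high-dimensional data. J. Bus. Econom. Statist. 39, 807--815.

\item Frank, R.L., Matzke, R.W. 2023. Minimizers for an aggregation model with attractive-repulsive interaction. arXiv:2307.13769.

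\item Hallin, M., Paindaveine, D. 2002. Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. Ann. Statist. 30, 1103--1133.

\item Hodges, J.L., Lehmann, E.L. 1956. The efficiency of some nonparametric competitors of the $t$-test. Ann. Math. Statist. 27, 324--335.

\item Lehmann, E.L., Romano, J.P. 2005. Testing Statistical Hypotheses, third edition. Springer, New York.

\item M\"ott\"onen, J., Oja, H. 1995. Multivariate spatial sign and rank methods. J. Nonparametr. Stat. 5, 201--213.

\item M\"ott\"onen, J., Oja, H., Tienari, J. 1997. On the efficiency of multivariate spatial sign and rank tests. Ann. Statist. 25, 542--552.

\item Wang, L., Peng, B., Li, R. 2015. A high-dimensional nonparametric multivariate test for mean vector. J. Amer. Statist. Assoc. 110, 1658--1669.

\item Wang, R., Xu, X. 2019. A feasible high dimensional randomization test for the mean vector. J. Statist. Plann. Inference 199, 160--178.

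\item Wang, R., Xu, W. 2022. An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. Biometrika 109, 1117--1132.

\item Zhao, P., Feng, L. 2026. Note on high dimensional spatial-sign test for one sample problem. arXiv:2601.08736.
\end{description}

\end{document}
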